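# Consistent Learning over Families of Sets: When Do Hyperedge Scores Define a Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph neural networks are trained to score two kinds of edit: inserting a hyperedge, and expanding an observed hyperedge by a set of vertices. We ask when these scores are the log-odds of a single distribution over hypergraphs. For hypergraphs without features, we show that this requirement collapses the depth of the network. If the readout inspects ρ ≥ 1 steps of the star expansion around the candidate, then consistent scores depend on only ρ + 2 rounds of the Weisfeiler–Leman algorithm, however many layers are used. The bound is sharp. For pooling readouts, we determine all consistent distributions. We also obtain sharp bounds for classification alone on uniform hypergraphs. In particular, the distributions whose edge conditionals can be computed from two message passing node embeddings are exactly the joint degree models, extended by two exceptional statistics.

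## 1 Introduction

Relational data such as drug compositions and email recipient lists are families of sets, and are usually observed incompletely. Srinivasan, Zheng and Karypis [1] address two forms of incompleteness with one message passing architecture. *Hyperedge classification* decides whether an unobserved set is a hyperedge. *Hyperedge expansion* finds the missing vertices of an observed hyperedge, however many there are. They motivate both tasks probabilistically, the first through a mean field model of the joint distribution and the second through mutual information. They do not ask whether any choice of weights makes the two kinds of score agree with one distribution. Separately specified conditionals usually do not [2, 3].

Earlier work approaches this question from two sides. In network statistics, one assumes a dependence structure and derives the model. Frank and Strauss [4] showed that homogeneous Markov graphs are governed by stars and triangles. Pattison and Robins [5] let the dependence vary with the realized graph, and Lauritzen, Rinaldo and Sadeghi [6] classified the Markov structures of exchangeable graphs.

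In representation learning, one asks which inputs a network separates. Message passing is bounded by the Weisfeiler–Leman test [7, 8]. Node embeddings do not determine the structure of a node set [9], which has motivated readouts that inspect the neighborhood of the candidate [10]. Recent hierarchies order link predictors by encoder and readout radius [11], and hypergraph networks by the patterns they can count [12]. None of these results imposes consistency, while energy-based models [13] obtain it by construction. The closest result in spirit that we know is Saremi's theorem that a deep feedforward network must degenerate in order to compute a gradient field [14].

Here we derive the dependence structure from the architecture. Our tools are classical: covering graphs [15], and the Möbius expansion from the proof of the Hammersley–Clifford theorem [2, 17]. The new observation is that a single hyperedge can touch both ends of a long-range interaction, and the network cannot tell when it does.

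*Our contributions are as follows.*

1. We prove a sharp bound, independent of the number of layers, on the information used by a network that is consistent on both tasks. It has a version for approximate consistency on a single vertex set.
2. We classify the consistent distributions for vertex pooling, and for a class of readouts containing that of [1].
3. For classification alone, we prove sharp bounds on uniform hypergraphs and classify the vertex pooling models. This includes link prediction on graphs.

## 2 Preliminaries

**(Hypergraph)** A hypergraph $H=(V,E)$ consists of a finite set $V$ and a set $E$ of subsets of $V$, each of size at least two. As in the experiments of [1], there are no features and no repeated hyperedges. Isolated vertices are allowed. We write $H+f$ and $H-f$ for adding and deleting a hyperedge, and $d_v$ for the degree of $v$. The *profile* $p(v)$ is the multiset of sizes of the hyperedges containing $v$. A hyperedge of size two is a *pair*.

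**(Star expansion)** The star expansion $B_H$ is the bipartite incidence graph on $V\cup E$. We call its elements *nodes* and measure paths in it in *steps*. The hypergraph $H$ is a *forest*, or a *tree*, if $B_H$ is one. A *fresh* vertex is a new isolated vertex. A set is *pendant at $u$* if it consists of $u$ and fresh vertices.

**(Distance)** The distance $\operatorname{dist}_H(u,v)$ is the least number of hyperedges on a path from $u$ to $v$, which is half the number of steps. For two vertex sets we take the minimum, so intersecting sets are at distance zero.

**(Unfolding tree)** For a node $x$, let $T_k(x)$ be the rooted tree of non-backtracking walks of at most $k$ steps from $x$. It also records whether $x$ is a vertex or a hyperedge. It carries the same information as the color of $x$ after $k$ rounds of the 1-Weisfeiler–Leman algorithm on $B_H$, and it is preserved by covers, that is, by locally bijective maps [15, 16]. Note that $T_2(v)$ encodes $p(v)$.

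### 2.1 Problem Setup

**Moves.** A *move* is a triple $(H,e,Y)$ with $e\in E\cup\{\emptyset\}$ and $\emptyset\ne Y\subseteq V\setminus e$, such that $S=e\cup Y$ has size at least two and $S\notin E$. It turns $H$ into $H-e+S$. It is an *insertion* if $e=\emptyset$ and an *expansion* otherwise.

**Consistency.** A *scorer* $s$ assigns a real number to every move. It is *consistent* if, for every finite $V$, there is a strictly positive distribution $P_V$ on the hypergraphs with vertex set $V$ such that

$$s(H,e,Y)=\log\frac{P_V(H-e+S)}{P_V(H)}\quad\text{for all moves on }V.\tag{1}$$

For an insertion, (1) says that the sigmoid of the score is the conditional probability of $S$ given all other hyperedges. For expansions, it says that the scores give the conditional odds of the possible completions of $e$. Equivalently, the total score collected while building a hypergraph does not depend on how it is built.

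## 3 Learning Framework and Theory

The *ball* of a move is the subgraph of $B_H$ induced by the nodes within $\rho$ steps of $S$. The *$(k,\rho)$-view* is this ball, with every node $x$ labeled by $T_k(x)$ and the vertices of $e$ and of $Y$ marked as such.

A scorer has *depth $k$ and radius $\rho$* if it is a function of the isomorphism type of the view. Thus an encoder runs for $k$ rounds without knowing the candidate, and an arbitrary readout follows. All our scorers have finite depth and radius. Radius zero means pooling the embeddings of the vertices of $e$ and of $Y$. The common neighbor readout of [10] has radius two.

To describe the readout of [1], tag each vertex $v$ with $T_k(v)$ and with whether it lies in $e$, in $Y$, or in neither. A *pooling scorer* is a function, for some $k$, of

- the multiset of tags in $S$, and
- the multiset, over hyperedges $h$ meeting $S$, of the multisets of tags in $h$.

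Such a scorer has radius one and depth $k+1$.

With constant initial features and no identifiers, $K$ layers of the network of [1] compute functions of $T_{2K}$. Its set representation $\Gamma(X,H)$ pools the embeddings of the vertices of $X$ and of their incident hyperedges. Hence every function of $\Gamma(e,H)$, $\Gamma(Y,H)$ and $\Gamma(e\cup Y,H)$ is a pooling scorer. This covers both the classifier and the discriminator of [1].

### 3.1 Theory

Proofs are given in the Appendix. The *energy* of a consistent scorer is $U(H)=\log P_V(H)-\log P_V((V,\emptyset))$. For distinct candidate hyperedges $f,g\notin E$, put

$$a_H(f)=U(H+f)-U(H),\qquad \Delta_H(f,g)=a_{H+g}(f)-a_H(f).$$

The interaction $\Delta_H(f,g)$ is symmetric in $f$ and $g$. The *range* is the least $D\ge0$ such that $\Delta_H(f,g)=0$ whenever $\operatorname{dist}_H(f,g)>D$. On graphs, range zero is the Markov property of [4].

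**Property 1 (Locality).** *The energy of a consistent scorer is isomorphism invariant, ignores isolated vertices, and has finite range $D$. Moreover, $U(H)=\sum_{F\subseteq E}c(F)$, where $c$ is isomorphism invariant and $c(F)=0$ whenever two hyperedges of $F$ are at distance more than $D$ in $F$.*

One would expect the range to grow with the depth. It does not.

**Theorem 1 (Depth collapse).** *Let $\rho\ge1$. Every consistent scorer of radius $\rho$, whatever its depth, has range at most $\rho$ and is a function of the $(\rho+2,\rho)$-view. Neither bound can be lowered.*

For the simplest readouts we can list the distributions. Let $q_v$ be the number of pairs containing $v$.

**Theorem 2 (Classification).**

*(a) The energies of consistent scorers of radius zero are exactly the functions*

$$U(H)=\sum_{v\in V}\varphi(p(v))+\sum_{\{u,v\}\in E}\psi(q_u,q_v),\tag{2}$$

*where $\varphi(\emptyset)=0$ and $\psi$ is symmetric.*

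*(b) The energies of consistent pooling scorers are exactly the functions*

$$U(H)=\sum_{h\in E}\psi\big(\{\!\{p(v):v\in h\}\!\}\big)+\sum_{\substack{\{h,h'\}\subseteq E,\ h\ne h'\\ h\cap h'\ne\emptyset}}J(|h|,|h'|,|h\cap h'|),\tag{3}$$

*where $\psi$ is arbitrary and $J$ is symmetric in its first two arguments.*

In particular, every consistent instance of the model of [1] has the form (3).

**Remark (Line graph).** The second sum in (3) runs over the edges of the line graph. The number of these edges is itself an energy available to $\Gamma$, because its increment is the number of hyperedges meeting $S$ minus the number meeting $e$. It agrees with $\sum_v\binom{d_v}{2}$ on forests, but not everywhere. By Lemma 1 below, no scorer of radius zero realizes it. Pooling over incident hyperedges therefore gives distributions that depth cannot.

The collapse does not rely on exact equality in (1), or on infinitely many vertex sets.

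**Corollary 1 (Stability).** *For all $k,\rho,b\ge1$ there are $n_0$ and $C$ with the following property. Let $s$ have depth $k$ and radius $\rho$, and suppose that (1) holds up to additive error $\varepsilon$ on one vertex set of size at least $n_0$. Consider moves before and after which all degrees and hyperedge sizes are at most $b$. If two such moves have the same $(\rho+2,\rho)$-view, then their scores differ by at most $C\varepsilon$.*

### 3.2 Hyperedge Classification

Now fix $r\ge2$. Restrict all definitions to $r$-uniform hypergraphs and to insertions of $r$-sets. Without expansions, a few further statistics become consistent. For $r\ge3$, put

$$\Psi=\sum_{h\in E}\Big(\sum_{v\in h}d_v\Big)^2-\frac12\sum_{(h,h')\in E^2}|h\cap h'|^2.$$

For a graph, let $m_v$ be the sum of the degrees of the neighbors of $v$, and let $t_v$ be the number of triangles at $v$. Let $n_3$ and $n_4$ be the numbers of triangles and of 4-cycles, not necessarily induced. Put

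$$\Psi_4=\sum_v m_v^2-2n_3,\qquad \Psi_5=2\sum_{\{u,v\}\in E}m_um_v+\sum_v d_vm_v^2-2\sum_v d_vt_v-2n_4.$$

**Theorem 3 (Classification alone).** *In the $r$-uniform setting, the largest range of a consistent scorer of radius $\rho\geq 0$ is exactly $\rho+1$ if $r\ge3$, and exactly $\max(\rho+1,3)$ if $r=2$. The energies of consistent scorers of radius zero are exactly*

$$\sum_v\varphi(d_v)+\lambda\Psi\quad(r\ge3),\qquad \sum_{\{u,v\}\in E}\psi(d_u,d_v)+\lambda\Psi_4+\mu\Psi_5\quad(r=2),$$

*where $\varphi(0)=0$, $\psi$ is symmetric, and $\lambda,\mu\in\mathbb R$.*

On graphs, the first term gives the exponential family of the joint degree matrix, the "2K" statistic of [18]. Two layers of an ordinary graph neural network compute its conditionals. All further layers together contribute exactly two real parameters.

## 4 Discussion

Consistency does not prevent a network from being deep, and inconsistent scores may still rank candidates well. Our results concern scores that are meant to be conditional probabilities, for instance when they drive a Gibbs sampler. In that case, long-range dependence requires a wider readout.

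Two hypotheses of Theorem 1 cannot be dropped.

*Expansions are needed when sizes are unrestricted.* Let $M_i=\sum_{|h|=i}\mathbf 1_h\mathbf 1_h^\top$ and $U=\mathbf 1^\top M_2M_3\cdots M_j\mathbf 1$. Inserting $S$ changes at most one factor, by $\mathbf 1_S\mathbf 1_S^\top$. The insertion score is therefore a product of two walk counts from $S$, and has radius zero. Yet the range is $j-3$.

*Features must be absent.* Suppose that vertices have colors $1,\dots,j$, and let $M_i$ sum instead over the pairs colored $\{i-1,i\}$. Every move changes at most one factor. The same product is then consistent on both tasks with radius zero, and its range grows with $j$.

We leave two finer questions open. The first is which functions (3) are realized by the particular readout $\Gamma$. The second is whether classification alone has bounded range when several, but finitely many, hyperedge sizes are allowed.

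## 5 Conclusions

We determined how much of a featureless hypergraph a message passing network can use when its classification and expansion scores describe one distribution. The answer is set by the radius of the readout and is independent of the number of layers. For pooling readouts, only vertex profiles and pairwise overlaps remain.

## 6 Appendix

### 6.1 Examples

Consider closing a three-vertex path into a triangle, and joining two such paths end to end. These insertions have the same view of radius zero at every depth. They increase $\sum_v m_v^2$ by 36 and 34 respectively, so this statistic is not a consistent energy of radius zero. The term $-2n_3$ in $\Psi_4$ removes the discrepancy.

Now evaluate $\Psi_4$ on the graph formed by the pairs of a hypergraph, and expand a pair by a fresh vertex. The value drops by 34 if the hypergraph is a triangle, and by 38 if it is a long cycle. These expansions have the same view of radius one. So $\Psi_4$ survives classification but not expansion.

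### 6.2 Proofs of Properties and Theorems

Property 1 and Lemmas 1 and 2 also hold in the uniform setting, with the same proofs.

**Proof of Property 1.** The energy $U(H)$ is a sum of insertion scores, so it is invariant and ignores isolated vertices. Adding a hyperedge at distance more than $k+\rho$ from $f$ does not change the view of $f$. Hence $D\le k+\rho$.

Let $c(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}U(F')$. Möbius inversion gives the expansion of $U$, and therefore

$$a_H(f)=\sum_{F\subseteq E}c(F+f),\qquad \Delta_H(f,g)=\sum_{F\subseteq E}c(F+f+g).\tag{4}$$

For distinct $f,g\in F$, we also have

$$c(F)=\sum_{F'\subseteq F-f-g}\pm\,\Delta_{F'}(f,g).\tag{5}$$

Deleting hyperedges does not decrease distances, so (5) vanishes if $\operatorname{dist}_F(f,g)>D$. ∎

In particular, $c$ vanishes on disconnected sets of hyperedges.

#### Unfolding

Let $Q$ be the ball of an insertion, or of any move if $\rho\ge1$. For every edge $xz$ of $B_H$ with $x\in Q$ and $z\notin Q$, attach to $Q$ at $x$ a new copy of the tree of non-backtracking walks that begin with $x,z$. Truncate at a large even number of steps from $S$. The result is the star expansion of a hypergraph $H^\circ$.

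Indeed, the truncation occurs at vertices, so hyperedge sizes are preserved. Two equal hyperedges would lie on cycles together with all their vertices. They would therefore lie in $Q$ with those vertices, and be equal in $H$.

**Lemma 1.** *The move has the same view in $H^\circ$ as in $H$, and every cycle of $B_{H^\circ}$ lies in $Q$. Two consistent energies of radius zero that agree on forests are equal.*

*Proof.* Trees are attached only at nodes exactly $\rho$ steps from $S$, so the ball is still $Q$. Before truncation, the natural map to $B_H$ is locally bijective, so the labels are preserved. Attaching trees creates no cycles.

If $\rho=0$, then both $H^\circ$ and $H^\circ+S$ are forests. The values on forests thus determine all insertion scores. ∎

For a tree $R$ with vertices $u,y$ at distance $D$, define

$$\iota_R(\alpha,\beta)=\Delta_R(f,g),$$

where $f$ is pendant at $u$ of size $\alpha$, and $g$ is pendant at $y$ of size $\beta$.

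**Lemma 2.** *If $D>\rho$, then $\iota_R(\alpha,\beta)\ne0$ for some $R,u,y,\alpha,\beta$.*

*Proof.* Choose $H,f,g$ with $\operatorname{dist}_H(f,g)=D$ and $\Delta_H(f,g)\ne0$. The insertion of $f$ has the same ball $Q$ in $H$ and in $H+g$. Unfold both with the same truncation. Then $H^\circ\subseteq(H+g)^\circ$, and $f$ has different scores in these two hypergraphs.

The additional hyperedges correspond to walks through $g$, so they are at distance at least $D$ from $f$. Add them in order of increasing distance. Each is pendant when added, and one of them changes the score of $f$. We obtain $H_1$ and a pendant set $g_1$ with $\Delta_{H_1}(f,g_1)\ne0$. The distance between $f$ and $g_1$ must then be exactly $D$. All cycles of $B_{H_1}$ lie in $Q$.

Repeat the argument with the roles exchanged, unfolding at $g_1$. Its ball is disjoint from $Q$, since $2D>2\rho$, and is therefore acyclic. We obtain a forest and two pendant sets at distance $D$ with nonzero interaction. By (4), the other components can be discarded. ∎

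#### Chains

Suppose that $D>\rho$, and let $R,u,y$ be as in the definition of $\iota_R$. Let $f$ consist of $u$, $y$ and possibly some fresh vertices, with $f\notin E(R)$. The *chain* $L$ consists of copies $R_i$ of $R$ for $|i|\le N$, with $N$ large. They are joined by copies $f_i$ of $f$, where $f_i$ contains $y_i$ and $u_{i+1}$. We use two facts.

**(V1)** The vertices $u$ and $y$ are at least $2\rho+2$ steps apart in $R$, so their balls are disjoint and non-adjacent. Replacing $y$ by its copy in a second copy of the tree thus preserves a view. For example, $a_R(f)=a_{R_0\sqcup R_1}(f_0)$. The same holds after pendant hyperedges are added to the tree.

**(V2)** Away from its ends, $L$ covers $R+f$, whose only cycle has $2D+2>2\rho+1$ nodes. A pendant insertion in $R+f$ therefore has the same view as its copy at $R_0$ in $L$. Together with (V1), this also shows that expanding $f$ by a fresh vertex has the same view as expanding $f_0$ by a fresh vertex.

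**Lemma 3.** *Suppose that the scorer is consistent on both tasks and $D>\rho$. Then $\iota_R(\alpha,\beta)=0$, except possibly when $\alpha=\beta=2$ and $\{u,y\}\in E(R)$.*

*Proof.* *Part 1: unequal sizes.* By symmetry, assume $\alpha<\beta$. Let $e$ be pendant at $u$ of size $\alpha$. Let $Y$ consist of $y$ and $\beta-\alpha-1$ fresh vertices. Take a disjoint copy $R'+e'$ of $R+e$, and obtain $Y'$ from $Y$ by replacing $y$ with $y'$. Write $S=e\cup Y$ and $S'=e\cup Y'$.

By (V1), expanding $e$ by $Y$ has the same score as expanding it by $Y'$. That is,

$$a_R(S)-a_R(e)=a_{R\sqcup(R'+e')}(S')-a_R(e).$$

Also by (V1), $a_R(S)=a_{R\sqcup R'}(S')$. Hence $\Delta_{R\sqcup R'}(S',e')=0$.

Expand this interaction by (4). Once $S'$ is added, every hyperedge of $R$ is at distance at least $D+1$ from $e'$. So only sets $F\subseteq R'$ contribute, and their sum is $\iota_R(\alpha,\beta)$.

*Part 2: equal sizes.* Outside the exceptional case, we can form the chain with $|f|=\alpha$. Let $z$ be fresh. For $X\in\{f_0,\ f_0\cup\{z\}\}$, put

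$$\delta(X)=a_{L-f_0}(X)-a_{R_0\sqcup R_1}(X).$$

The score of expanding $f$ by $z$ in $R+f$ is $a_R(f\cup\{z\})-a_R(f)$. Evaluate it as one expansion using (V2), and as two insertions using (V1). This gives $\delta(f_0\cup\{z\})=\delta(f_0)$.

By (4) and connectivity, every nonzero term of $\delta(X)$ contains $f_1$ or $f_{-1}$. Suppose it contains $f_1$. The sets $X$ and $f_1$ are at distance $D$, so the term contains nothing beyond either of them, and its other hyperedges lie in $R_1$. These terms sum to $\iota_R(|X|,\alpha)$. Likewise, the terms containing $f_{-1}$ sum to $\iota_R(\alpha,|X|)$. Therefore

$$2\iota_R(\alpha,\alpha)=\iota_R(\alpha+1,\alpha)+\iota_R(\alpha,\alpha+1),$$

and the right side is zero by Part 1. ∎

**Proof of Theorem 1.**

*Part 1: range.* If $D>\rho\ge1$, then $D\ge2$, so the exception in Lemma 3 does not arise. This contradicts Lemma 2.

*Part 2: depth.* Unfold the move. Its score is $a_{H^\circ-e}(S)-a_{H^\circ-e}(e)$, with the second term omitted for an insertion. By (4) and Part 1, we may discard all nodes more than $2\rho+2$ steps from $S$. What remains is $Q$, with trees of height at most $\rho+2$ attached.

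The trees attached at $x$ are the branches of $T_{\rho+2}(x)$ other than those through neighbors in $Q$. For such a neighbor $z$, the branch of $T_j(x)$ through $z$ is $T_{j-1}(z)$ with its branch through $x$ removed. By induction on $j$, this branch is determined by the labels of $x$ and $z$. Hence the $(\rho+2,\rho)$-view determines the remaining hypergraph, and so the score.

*Part 3: sharpness.* Let $M=\sum_{h\in E}\mathbf 1_h\mathbf 1_h^\top$ and $U=\mathbf 1^\top M^{\rho+2}\mathbf 1$. A move adds $\mathbf 1_S\mathbf 1_S^\top-\mathbf 1_e\mathbf 1_e^\top$ to $M$. The increment of $U$ is thus a polynomial in the numbers

$$\mathbf 1^\top M^i\mathbf 1_X\qquad\text{and}\qquad \mathbf 1_X^\top M^j\mathbf 1_{X'}\quad(j\le\rho),\tag{6}$$

where $X,X'\in\{e,S\}$. Numbers of the first kind are determined by unfolding trees. Those of the second kind count walks of at most $2\rho$ steps between vertices of $S$, and such walks stay in the ball. So $U$ is a consistent energy of radius $\rho$.

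Pendant sets $f$ and $g$ at the ends of a path with $\rho$ hyperedges have interaction $2|f||g|$. Hence the range is $\rho$. Moreover, the score of $f$ depends on $|g|$, which its $(\rho+1,\rho)$-view does not reveal. ∎

**Lemma 4.** *If $D\le1$, then $U$ agrees on forests with a function $\sum_h\psi(\{\!\{p(v):v\in h\}\!\})$. If $D=0$, it agrees on forests with a function $\sum_v\varphi(p(v))$. This also holds in the uniform setting.*

*Proof.* Let $F$ be a tree with $c(F)\ne0$. The subtree of $B_F$ spanned by its hyperedge nodes has diameter 0, 2 or 4. In the first two cases, all hyperedges share a vertex, and we call $F$ a *star*. In the last case, which requires $D=1$, the center is a hyperedge that meets all the others.

So $F$ always has a *hub*, meaning a hyperedge that meets all the others. Divide $c(F)$ equally among its hubs. In a forest, the total received by $h$ depends only on the profiles of its vertices. If $D=0$, divide $c(F)$ among the vertices common to all its hyperedges instead. ∎

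**Proof of Theorem 2.** A move replaces one entry $|e|$ by $|S|$ in the profile of each vertex of $e$. It adds an entry $|S|$ to the profile of each vertex of $Y$. It changes no other profile.

*(a)* The increment of the first sum in (2) is therefore a function of the marked profiles in $S$. The second sum changes only when a pair is inserted or expanded. No other pair contains both of its vertices, so their trees $T_4$ determine the increment. Hence (2) is a consistent energy of radius zero.

Conversely, a scorer of radius zero also has radius one, so $D\le1$. Let $F$ be a tree that is not a star, with $c(F)\ne0$. Any two disjoint hyperedges $f,g$ of $F$ are pendant at distinct vertices of its hub. By (5) and Lemma 3, $f$, $g$ and the hub are all pairs. Every other hyperedge is disjoint from $f$ or from $g$, so it is also a pair.

Assign these coefficients $c(F)$ to their hubs, and divide the coefficients of stars among their common vertices. This gives (2) on forests, and Lemma 1 gives it everywhere.

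*(b)* Only terms of (3) that involve hyperedges meeting $S$ can change, and tags with $k=2$ determine their increments. So (3) is the energy of a pooling scorer.

Conversely, $D\le1$ by Theorem 1. Subtract the function given by Lemma 4. This leaves the energy $Z$ of a consistent pooling scorer, and $Z$ vanishes on forests. Let $J(\alpha,\beta,j)$ be the value of $Z$ on two hyperedges of sizes $\alpha,\beta$ that share $j$ vertices. It is zero for $j\le1$. After subtracting the second sum in (3) as well, we may assume that $Z$ vanishes on forests and on all hypergraphs with at most two hyperedges.

We show that $Z=0$. Write $z_H(X)=Z(H+X)-Z(H)$, and let $k$ be the depth of the tags used by this scorer.

*Claim 1: if $X$ meets every hyperedge in at most one vertex, then $z_H(X)=0$.*

The ball of radius one is acyclic and has one component for each vertex of $X$. So $H^\circ+X$ is a forest, and Lemma 1 applies.

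*Claim 2: $z_H(X)$ depends only on $|X|$ and on the multiset of values $(|h|,|h\cap X|)$ with $|h\cap X|\ge2$.*

By Claim 1, adding a pendant hyperedge changes neither $Z(H)$ nor $Z(H+X)$. Given two configurations with the same data, choose a multiset $p^*$ that contains every profile occurring in either. Working outwards from $X$, add pendant hyperedges until every vertex within distance $k+1$ of $X$ has profile $p^*$.

All vertices seen by the readout now have the same tree $T_k$. The number of hyperedges of each size that meet $X$ exactly once is determined by $p^*$ and the given data. The pooled inputs of the two configurations therefore coincide, which proves the claim.

Suppose that $Z\ne0$, and let $n\ge3$ be the least number of hyperedges in a hypergraph $F$ with $Z(F)\ne0$. For every such $F$ and every $h\in F$, we have $Z(F)=z_{F-h}(h)$. Any two hyperedges $h,h'$ of $F$ share at least two vertices, since otherwise Claim 2 gives $Z(F)=z_{F-h-h'}(h)=0$.

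Choose such an $F$ and distinct $h_1,h_2,h_3\in F$ to minimize $j_{12}+j_{13}+j_{23}$, where $j_{ab}=|h_a\cap h_b|$. Keep $h_1$ and rebuild the other hyperedges, preserving their sizes and the sizes of their intersections with $h_1$. Make them disjoint outside $h_1$, and place $h_2$ and $h_3$ so that they share exactly $\max(0,j_{12}+j_{13}-|h_1|)$ vertices.

The hyperedges can be kept distinct. Those not contained in $h_1$ have private vertices. If $h_2,h_3\subsetneq h_1$ have equal size, their prescribed overlap is smaller than that size. The remaining subsets of $h_1$ can be chosen distinct because their number of each size is unchanged.

By Claim 2, the rebuilt hypergraph has the same value of $Z$. The new overlap of $h_2$ and $h_3$ is at most $j_{23}$, so minimality forces equality. Since $j_{23}\ge2$, we obtain

$$j_{23}=j_{12}+j_{13}-|h_1|.$$

Rebuilding around $h_2$ instead gives $j_{13}=j_{12}+j_{23}-|h_2|$. Adding the two equations gives $2j_{12}=|h_1|+|h_2|$. Thus $h_1=h_2$, a contradiction. ∎

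**Proof of Corollary 1.** Regard scorers as linear functionals on the real vector space whose basis is the set of $(k,\rho)$-views. Every closed sequence of moves and reversed moves defines a vector, namely the signed sum of its views. Let $\mathcal N$ be the span of these vectors. A scorer is consistent exactly when it vanishes on $\mathcal N$.

Let $w,w'$ be the views of two moves as in the statement. By Theorem 1, every functional that vanishes on $\mathcal N$ vanishes on $w-w'$. Hence $w-w'$ is a finite linear combination of closed sequences.

After adding isolated vertices, these sequences fit in any sufficiently large vertex set. On a closed sequence of length $\ell$, the signed sum of $s$ is at most $\ell\varepsilon$ in absolute value. The bound $b$ leaves only finitely many pairs $w,w'$, so $n_0$ and $C$ can be chosen uniformly. ∎

#### The uniform setting

We now write $\iota_R$ for $\iota_R(r,r)$.

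**Lemma 5.** *If $D>\rho$ and $(r,D)\ne(2,1)$, then $\iota_R$ is a nonzero constant $\iota$, independent of $R$, $u$ and $y$.*

*Proof.* Form the chain with $|f|=r$. Let $h$ be pendant at a vertex $w$ of $R$, with copies $h_i$ at $R_i$. We compute $\Delta_R(f,h)$ in two ways.

First write it as $a_{R+h}(f)-a_R(f)$ and apply (V1). It is the sum of $c(F)$ over the subsets of $(R_0\sqcup R_1)+f_0+h_0+h_1$ that contain $f_0$ and at least one of $h_0,h_1$. No nonzero term contains both, because their distance is

$$\operatorname{dist}_R(w,y)+1+\operatorname{dist}_R(u,w)>D.$$

So the sum splits as $A_0+A_1$, according to which copy of $h$ occurs.

Next write it as $a_{R+f}(h)-a_R(h)$ and apply (V2). It is the sum of $c(F)$ over the subsets of $L+h_0$ that contain $h_0$ and at least one of $f_0,f_{-1}$. Every other $f_i$ is at distance more than $D$ from $h_0$, so it occurs in no nonzero term.

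The terms containing $f_0$ but not $f_{-1}$ sum to $A_0$. Those containing $f_{-1}$ but not $f_0$ sum to $A_1$, after shifting indices. A nonzero term containing both has nothing beyond either of them, since they are at distance $D$. These last terms sum to $\iota_{R+h}-\iota_R$.

Hence $\iota_{R+h}=\iota_R$. Every tree arises from its $u$–$y$ path by adding pendant hyperedges, and all these paths are isomorphic. The common value is nonzero by Lemma 2. ∎

**Proof of Theorem 3.**

*Part 1: upper bounds.* Suppose that $D\ge\rho+2$, and also that $D\ge4$ if $r=2$. Define $G$ and $f$ as follows, with $z$ fresh.

- If $r\ge3$, let $G$ be a path of $D-1$ hyperedges from $u$ to $y$. Let $f$ consist of $u,y,z$ and $r-3$ further fresh vertices.
- If $r=2$, let $G$ be a cycle of $D-1$ edges through $u$, and let $f=\{u,z\}$.

Let $g$ be pendant at $z$. The star expansion of $G+f$ has a single cycle, so the lifts of $f$ to its universal cover form a sequence $(f_i)_{i\in\mathbb Z}$. Let $L$ be this cover, truncated far from $f_0$. Obtain $L_0$ by deleting all the $f_i$. Let $g_0$ be pendant at the lift of $z$ in $f_0$.

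Since $2(D-1)\ge2\rho+2$, inserting $f$ in $G$ has the same view as inserting $f_0$ in $L_0$. The same is true with $g$ and $g_0$ present. Also, inserting $g$ in $G+f$ has the same view as inserting $g_0$ in $L$. Without $f$ and $f_0$, both $g$ and $g_0$ consist of isolated vertices. Therefore

$$\Delta_{L_0}(f_0,g_0)=\Delta_G(f,g)=\Delta_{L-f_0}(f_0,g_0).$$

By (4), the terms containing $f_0$, $g_0$ and some other $f_i$ sum to zero.

The lifts $f_1$ and $f_{-1}$ are at distance exactly $D$ from $g_0$, and those with $|i|\ge2$ are farther away. Moreover, $\operatorname{dist}_L(f_{-1},f_1)\ge2D-2$, with strict inequality if $r\ge3$. In both cases this distance exceeds $D$. So every nonzero term contains exactly one of $f_1,f_{-1}$ and no further lift besides $f_0$.

Each of the two groups of terms sums to an interaction at distance $D$ between two sets pendant on the component of $f_0$ in $L_0+f_0$. By Lemma 5 we get $2\iota=0$, a contradiction.

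*Part 2: range $\rho+1$ is attained.* With $M$ as in the proof of Theorem 1, let

$$\Omega_\rho=\frac1{r^2}\,\mathbf 1^\top M^{\rho+3}\mathbf 1-\frac1{\rho+2}\operatorname{tr}M^{\rho+2}.$$

Insert $S$ and expand. The increment of each of the two normalized terms is $\mathbf 1_S^\top M^{\rho+1}\mathbf 1_S$ plus a polynomial in the numbers (6). The two copies of $\mathbf 1_S^\top M^{\rho+1}\mathbf 1_S$ cancel, so $\Omega_\rho$ is a consistent energy of radius $\rho$.

Pendant sets at the ends of a path with $\rho+1$ hyperedges have interaction 2. None of the walks counted reaches farther, so the range is $\rho+1$. Note that $\Omega_0=\Psi$.

*Part 3: the two graph statistics.* Let $A$ be the adjacency matrix, and insert a non-edge $S=\{u,v\}$. Let $W$ be the set of common neighbors of $u$ and $v$, and let $\kappa=|W|$.

The vector $m$ becomes $m+x+\xi$. Here $x=A\mathbf 1_S$ vanishes on $S$, while $\xi$ is supported on $S$, with $\xi_u=d_v+1$ and $\xi_v=d_u+1$. We have

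$$x_w^2=x_w+2\cdot\mathbf 1[w\in W],\qquad x^\top Ax=2t_u+2t_v+2(A^3)_{uv},$$

$$x^\top A\xi=(d_u+\kappa)\xi_u+(d_v+\kappa)\xi_v.$$

Up to terms determined by $T_8(u)$ and $T_8(v)$, the increments are as follows.

| Statistic | Increment |
|---|---|
| $\sum_w m_w^2$ | $2\kappa$ |
| $n_3$ | $\kappa$ |
| $m^\top Am$ | $2t_u+2t_v+2(A^3)_{uv}+2\kappa(d_u+d_v+2)$ |
| $\sum_w d_wm_w^2$ | $2\sum_{w\in W}d_w$ |
| $\sum_w d_wt_w$ | $t_u+t_v+\kappa(d_u+d_v+2)+\sum_{w\in W}d_w$ |
| $n_4$ | $(A^3)_{uv}$ |

These increments cancel in $\Psi_4$ and in $\Psi_5$. Both are therefore consistent energies of radius zero.

The sums $\sum_w m_w^2$ and $m^\top Am$ count walks with four and five edges. The sum $\sum_w d_wm_w^2$ counts homomorphisms from a tree of diameter four. The remaining terms count triangles, triangles with an incident edge, and 4-cycles. It follows that $\Psi_4$ has range 2 and $\Psi_5$ has range 3, each with $\iota=2$. This completes the proof of sharpness.

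*Part 4: radius zero.* Let $r\ge3$, so that $D\le1$. If $D=1$, Lemma 5 lets us subtract a multiple of $\Psi$ so that every $\iota_R$ vanishes. By Lemma 2, the remainder has range zero. By Lemmas 4 and 1, it equals $\sum_v\varphi(d_v)$.

Let $r=2$, so that $D\le3$. In the same way, subtract a multiple of $\Psi_5$ to obtain range at most two, and then a multiple of $\Psi_4$ to obtain range at most one. By Lemmas 4 and 1, the remainder equals $\sum_{\{u,v\}\in E}\psi(d_u,d_v)$.

Both uses of Lemma 1 are valid because these degree statistics are consistent energies of radius zero, as shown in the proof of Theorem 2(a). Together with Parts 2 and 3, this also proves the converse. ∎
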